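# From Rates to Response: A Short Proof of the Trace Information Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary covariance records which variables of a network vary together, but it need not determine how a pulse travels between them. When does the sum of the decay rates supply what is missing? For complete two-layer Ornstein–Uhlenbeck networks with $r$ roots and $m\ge3$ leaves, Anonymous (2026) proved that the generic answer changes at $r=(m-1)(m-2)/2$. We give a shorter, self-contained proof of the full theorem. Its main step is an exact criterion: a root-to-leaf response at a single horizon is identified if and only if both endpoint rates are identified. Nonidentification above the boundary then follows from counting equations and relabeling nodes, and the rank formula needs one substitution. The argument also gives a stronger conclusion. One algebraic exceptional set serves all horizons, and the theorem holds generically at every prescribed rate sum.

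## 1 Introduction

Many assays observe each copy of a system once, at equilibrium. Graphical continuous Lyapunov models relate the covariance of such snapshots to a linear drift (Varando & Hansen, 2020). Snapshots cannot reveal how fast the system runs, so predicting a transient response takes at least one further number. Is the sum of the decay rates enough?

The main theorem of Anonymous (2026, Theorem 1), the *trace information boundary*, settles this question for complete two-layer networks. It computes the generic rank of the covariance constraints and deduces that the drift is identified up to an explicit number of roots. It also shows that each preselected root-to-leaf response is generically ambiguous beyond that number. The last assertion is the delicate one, because a response is a nonlinear function of the rates and might stay constant while the drift varies. The original proof excludes this with a second special network, a perturbation, a slow-time limit, and a real-analytic minor.

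We show that a response cannot stay constant when one of its endpoint rates varies. This makes those four steps unnecessary. The paper contributes the following:

1. **An endpoint criterion.** At every model and every positive horizon, identifying a root-to-leaf response is equivalent to identifying two rates.
2. **A short proof of the boundary.** The rank is read off at one point. Ambiguity of every root-to-leaf response follows from a count and a symmetry, without using the rank formula.
3. **Uniformity in horizon and trace.** The exceptional set is independent of the horizon, and no value of the rate sum is exceptional. The original proof explicitly refrains from both claims.

## 2 Related Work

**The trace boundary.** The only earlier proof we know is that of Anonymous (2026, Appendices A.1, A.3 and A.4). The theorem, the response formula, and the reduction to linear equations in the rates are due to that paper. We rederive everything we use. Our rank computation is a degenerate form of its first witness, in which one root meets every leaf and the others meet pairs of leaves. The same paper characterizes identification of an entire response curve in a sparse family by Laplace transforms (its Appendix A.7). Our criterion needs only one point of the curve.

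**Rank arguments in Lyapunov models.** Certifying a generic rank at a single point is standard; Dettling et al. (2023) use it for Lyapunov models with known diffusion. Salehkaleybar (2026) evaluates such certificates at points that need not satisfy positivity, as we do. With unknown diagonal diffusion, van Seeventer & Salehkaleybar (2026) use linearity and scale invariance at fixed covariance to study edge signs.

**Symmetry and identifiability.** Automorphisms of a model carry identifiability statements from one parameter to another. Clemens et al. (2025, Lemma 2.31) use this principle for linear compartmental models. We apply it to the nodes within each layer.

## 3 Setting

Consider the Ornstein–Uhlenbeck process $dX_t=AX_t\,dt+Q^{1/2}dW_t$ with $r\ge1$ roots, $m\ge3$ leaves, and

$$
A=\begin{pmatrix}-\operatorname{diag}(a_1,\dots,a_r)&0\\ B&-\operatorname{diag}(d_1,\dots,d_m)\end{pmatrix},
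\qquad Q=\operatorname{diag}(q_1,\dots,q_{r+m}). \tag{1}
$$

A *model* is a pair $(A,Q)$ with positive rates $\theta=(a,d)$, positive $q_1,\dots,q_{r+m}$, and nonzero edges $B_{ik}$ of either sign. Since $A$ is stable, the stationary covariance $\Sigma$ is the unique solution of

$$
A\Sigma+\Sigma A^\top+Q=0. \tag{2}
$$

The data are $\Sigma$ and the rate sum $T=-\operatorname{tr}A=\mathbf 1^\top\theta$. A drift $A'$ of the form (1) is *compatible* with the data if its rates are positive and sum to $T$, and $-(A'\Sigma+\Sigma A'^\top)$ is positive diagonal. A function of the drift is *identified* if all compatible drifts give it the same value.

After a unit pulse at root $k$, the mean of that root decays as $e^{-a_ku}$ and the other roots are unaffected. The response of leaf $i$ at horizon $H>0$ is therefore

$$
g_{k\to i}(H)=(e^{AH})_{r+i,k}=B_{ik}\int_0^H e^{-a_ku-d_i(H-u)}\,du. \tag{3}
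$$

A property holds *generically* if it holds at every model outside the zero set of some nonzero polynomial in $(a,d,B,q)$. Finitely many generic properties hold together generically.

## 4 Method

We state the boundary, give the criterion that reduces responses to rates, and compare the resulting proof with the original. Complete proofs are in Appendix A.

### 4.1 Identifying the Drift from Covariance and Trace

For roots $k$ and leaves $i<j$, define the observable quantities

$$
s_k=\Sigma_{kk},\qquad x_{ik}=\Sigma_{r+i,k},\qquad c_{ijk}=\frac{x_{ik}x_{jk}}{s_k},\qquad
\Delta_{ij}=\Sigma_{r+i,r+j}-\sum_k c_{ijk}.
$$

Let $K_\Sigma$ be the $\binom m2\times(r+m)$ matrix acting on $h=(\alpha,\delta)\in\mathbb R^r\times\mathbb R^m$ by

$$
(K_\Sigma h)_{ij}=\Delta_{ij}(\delta_i+\delta_j)-2\sum_k c_{ijk}\alpha_k. \tag{4}
$$

**Theorem 1 (Trace information boundary, at all horizons).** *For a generic model, all of the following hold.*

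*(i) $\operatorname{rank}K_\Sigma=\min\{\binom m2,\ r+m-1\}$.*

*(ii) If $r\le(m-1)(m-2)/2$, then $(\Sigma,T)$ identifies $A$, and hence every entry of $e^{AH}$ for every $H$.*

*(iii) If $r>(m-1)(m-2)/2$, then for every root $k$, every leaf $i$, and every $H>0$, the response $g_{k\to i}(H)$ is not identified. In particular, $A$ is not identified.*

This contains Theorem 1 of Anonymous (2026), where the exceptional set in (iii) is real-analytic and may depend on $H$.

### 4.2 Identifying a Response from Its Endpoints

**Proposition 2 (Endpoint criterion).** *At any model and any $H>0$, the response $g_{k\to i}(H)$ is identified if and only if both $a_k$ and $d_i$ are identified.*

Along a line of compatible rates, the response is an affine function times a positive integral of exponentials. If this product is constant, the affine factor has no zero, so both factors are constant. The integral, however, is strictly convex unless both endpoint rates are fixed (proof in Appendix A.2).

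The criterion explains part (iii). Above the boundary there are more rates than linear equations, so some rate is generically unidentified. By symmetry, so is every rate in its layer. Every edge has an endpoint in that layer.

Because the argument never selects a time scale, it also applies at each fixed trace.

**Corollary 3 (Prescribed rate sum).** *For every $T_0>0$, conclusions (i)–(iii) hold outside a proper algebraic subset of the models with $T=T_0$.*

### 4.3 Comparison with the Original Proof

Both proofs begin with the same linear reduction. They then proceed as follows.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Generic rank | Spanning graph with an odd cycle, block elimination, perturbation to full support | One substitution, then extension of a basis |
| Ambiguity at a chosen edge | Second witness with an isolated root, explicit tangent vector, a minor containing the response slope, another perturbation | More unknowns than equations, then relabeling |
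| Ambiguity at a chosen horizon | Slow-time limit, a minor containing the response gradient, real-analytic zero set | Proposition 2, a one-variable argument valid at every model |

## 5 Worked Example

One small network shows the scope of the results. Take $r=2$ and $m=3$, which is above the boundary. Let all five rates equal one, let $q=(12,2,1,1,1)$, and let $B$ have columns $(2/3,1,-2)^\top$ and $(2,2,2)^\top$. The formulas of Appendix A give $s=(6,1)$, $x_{\cdot1}=(2,3,-6)^\top$, $x_{\cdot2}=(1,1,1)^\top$, and

$$
K_\Sigma=\begin{pmatrix}-2&-2&2&2&0\\ 4&-2&-1&0&-1\\ 6&-2&0&-2&-2\end{pmatrix},
$$

with rows indexed by the pairs $12,13,23$. This matrix has rank three. The compatible rates are

$$
(a_1,a_2,d_1,d_2,d_3)=(1,\ 1+t,\ 1,\ 1+t,\ 1-2t)
$$

for $t$ in an open interval around zero.

**Can genericity be dropped from (iii)?** No, even when the rank is maximal. Here $a_1$ and $d_1$ are identified, and so is $g_{1\to1}(H)=\frac23He^{-H}$. By Proposition 2, the other five root-to-leaf responses are ambiguous at every horizon.

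**Would a gradient test detect every ambiguity?** No. Along the compatible rates, $g_{2\to2}(1)=2(1+t)e^{-(1+t)}$. This function is nonconstant, but its derivative vanishes at the true model $t=0$. Such critical points are why a gradient minor leaves a horizon-dependent exceptional set.

## 6 Conclusion

In a complete two-layer network, a root-to-leaf response is identified exactly when its endpoint rates are. Given this fact, the trace boundary is a statement of linear algebra: it compares $r+m$ rates with $\binom m2+1$ equations.

**Limitations.** We assume a known two-layer graph, diagonal diffusion, and exact population data. The proof of the endpoint criterion uses that a single edge is the only path from source to target. The sparse-graph, full-spectrum, and minimax results of Anonymous (2026) are separate theorems and are not reproved here.

## A Identification proofs

Write $E=\binom m2$ and $N_\Sigma=\{h:K_\Sigma h=0,\ \mathbf 1^\top h=0\}$. The condition $r\le(m-1)(m-2)/2$ is equivalent to $r+m\le E+1$.

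### A.1 Compatible drifts

**Lemma 4 (Linear reduction).** *At every model, $K_\Sigma\theta=0$. A compatible drift is determined by its rates $\theta'=(a',d')$ through*

$$
B'_{ik}=(a'_k+d'_i)\,x_{ik}/s_k, \tag{5}
$$

*and the compatible rate vectors form a relatively open subset of $\theta+N_\Sigma$ containing $\theta$.*

*Proof.* The root block of (2) shows that distinct roots are uncorrelated and that $s_k=q_k/(2a_k)>0$. For any $A'$ of the form (1), the off-diagonal root–root entries of $A'\Sigma+\Sigma A'^\top$ therefore vanish. Its leaf–root and off-diagonal leaf–leaf entries are

$$
B'_{ik}s_k-(a'_k+d'_i)x_{ik}
\qquad\text{and}\qquad
\sum_k(B'_{ik}x_{jk}+B'_{jk}x_{ik})-(d'_i+d'_j)\Sigma_{r+i,r+j}.
$$

The first family vanishes exactly when (5) holds, and the second then equals $-(K_\Sigma\theta')_{ij}$. Taking $A'=A$ gives $K_\Sigma\theta=0$. So the equalities required for compatibility are (5) and $\theta'\in\theta+N_\Sigma$. The remaining requirements, positive rates and positive diffusion, are strict linear inequalities in $\theta'$ that hold at $\theta$. ∎

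Thus a rate is identified exactly when its coordinate vanishes on $N_\Sigma$, and $A$ is identified exactly when $N_\Sigma=\{0\}$. Since $\theta\in\ker K_\Sigma$ and $\mathbf 1^\top\theta>0$,

$$
\dim N_\Sigma=r+m-1-\operatorname{rank}K_\Sigma. \tag{6}
$$

### A.2 The endpoint criterion

*Proof of Proposition 2.* If $a_k$ and $d_i$ are identified, then so is the response, by (3) and (5).

Conversely, suppose the response is identified, and let $h=(\alpha,\delta)\in N_\Sigma$. For small $|t|$, the rates $\theta+th$ are compatible and give the response $(x_{ik}/s_k)\,\ell(t)\,\phi(t)$, where

$$
\ell(t)=a_k+d_i+t(\alpha_k+\delta_i),\qquad
\phi(t)=\int_0^H e^{-a_ku-d_i(H-u)}e^{-tw(u)}\,du,\qquad
w(u)=\alpha_ku+\delta_i(H-u).
$$

We have $x_{ik}\ne0$ because $B_{ik}\neq0$, so $\ell\phi$ is constant near zero. It is an entire function of $t$, so it equals $\ell(0)\phi(0)>0$ for all real $t$. The affine function $\ell$ therefore has no zero and must be constant. Then $\phi$ is constant too, and

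$$
0=\phi''(0)=\int_0^H w(u)^2\,e^{-a_ku-d_i(H-u)}\,du.
$$

Hence $w\equiv0$ on $[0,H]$. Taking $u=H$ and $u=0$ gives $\alpha_k=\delta_i=0$. ∎

### A.3 The trace boundary

*Proof of Theorem 1.* The equation $K_\Sigma\theta=0$ reads

$$
\Delta_{ij}=\frac{2}{d_i+d_j}\sum_k\frac{a_kx_{ik}x_{jk}}{s_k}. \tag{7}
$$

Substituting (7) into (4) expresses $K_\Sigma$ as a matrix $K(p)$ of rational functions of $p=(a,d,s,x)$, whose denominators involve only $s_k$ and $d_i+d_j$. The relations $q_k=2a_ks_k$ and $B_{ik}=(a_k+d_i)x_{ik}/s_k$ are a rational change of variables, with rational inverse, between $p$ and $(a,d,q_1,\dots,q_r,B)$. A nonzero rational function of $p$ is therefore defined and nonzero at a generic model.

**Rank.** The row count and (6) give $\operatorname{rank}K_\Sigma\le\min\{E,r+m-1\}$. For generic equality, it suffices to find one point at which $K(p)$ is defined and has a nonzero minor of this size. That point need not be a model. Take

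$$
s_k=d_i=x_{i1}=1\quad\text{for all }k,i,\qquad a=(1,0,\dots,0).
$$

By (7), every $\Delta_{ij}$ equals $1$, whatever the values of $x_{ik}$ for $k\ge2$. The $m$ leaf columns then represent the map $\delta\mapsto(\delta_i+\delta_j)_{i<j}$. They are independent, because for any three distinct leaves

$$
2\delta_i=(\delta_i+\delta_j)+(\delta_i+\delta_l)-(\delta_j+\delta_l).
$$

Extend them to a basis of $\mathbb R^E$ by $E-m$ standard basis vectors. The column of a root $k\ge2$ is $(-2x_{ik}x_{jk})_{i<j}$. Taking $x_{\cdot k}$ to be the indicator of a pair makes it $-2$ times any standard basis vector we choose. These $r-1$ roots thus supply $\min\{r-1,E-m\}$ further independent columns. This proves (i).

**At or below the boundary.** If $r+m\le E+1$, then (i) and (6) give $N_\Sigma=\{0\}$. This proves (ii).

**Above the boundary.** If $r+m>E+1$, the system $K(p)h=0$, $\mathbf 1^\top h=0$ has more unknowns than equations. It therefore has a nonzero solution $h(p)$ over the field of rational functions $\mathbb R(p)$. Choose a node $v$ for which $h_v$ is not the zero function. At a generic model, $h(p)$ is defined, lies in $N_\Sigma$, and has $h_v(p)\ne0$. So the rate of $v$ is generically unidentified.

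Relabeling the nodes within a layer permutes the parameters and carries models and compatible drifts to models and compatible drifts. It therefore preserves genericity, and the same conclusion holds for every node in the layer of $v$. As the layer is finite, at a generic model none of its rates is identified. Every edge $k\to i$ has an endpoint in that layer, so Proposition 2 gives (iii) for all $H>0$ at once. ∎

### A.4 A prescribed rate sum

*Proof of Corollary 3.* By Lemma 4 and Proposition 2, whether (i)–(iii) hold depends only on $K_\Sigma$. It is therefore unaffected by the scaling $(A,Q)\mapsto(\lambda A,\lambda Q)$ with $\lambda>0$, which preserves $\Sigma$.

Let $P$ be a nonzero polynomial outside whose zero set (i)–(iii) hold. Choose a model $z$ with $P(z)\neq0$, and let $T_1$ be its rate sum. Then (i)–(iii) also hold outside the zero set of the polynomial $y\mapsto P((T_1/T_0)y)$. This polynomial is nonzero at the model $(T_0/T_1)z$, whose rate sum is $T_0$. ∎
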